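# Auditing double robustness: the price of safety under complete misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust estimators are efficient when their two nuisance models are accurate, but they can lose to both outcome regression and inverse probability weighting when neither is. Testa, Chiaromonte and Roeder (2025) limit this loss by clipping, up to a slack of about $n^{-1/4}$. We determine how small the slack of *any* efficient estimator can be. We study the mean of a bounded outcome missing at random, with strong overlap, covariates in $[0,1]^d$ and pre-trained models. Efficiency is required when both models have error $o(n^{-1/4})$. Safety is required for all models, with probability tending to one. Without smoothness, the slack $n^{-1/4}$ cannot be improved. For Hölder smooth true nuisance functions, we find the optimal slack up to logarithms and attain it without knowing the smoothness. In particular, let one true nuisance function be unrestricted. Any slack of larger order than $n^{-1/2}$ is attainable once the other has smoothness above $d/4$, if the covariate density is bounded above and below, or above $d/3$, for arbitrary covariate distributions. Root-$n$ estimation without accurate models would need smoothness $d/2$. The same two thresholds determine exactly when the usual Wald interval can be certified from the data.

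## 1 Introduction

Many causal and missing data analyses now rest on two fitted models whose accuracy the analyst does not know. The doubly robust (DR) estimator (Robins et al., 1994) combines an outcome model with a propensity model, and it is efficient when both have error $o(n^{-1/4})$ (Chernozhukov et al., 2018). When both are wrong, it can do worse than the outcome regression (OR) and inverse probability weighting (IPW) estimators, each of which uses only one model (Kang and Schafer, 2007).

Testa et al. (2025) call this *double fragility*. They ask for a *safe* estimator, whose error exceeds the larger of the OR and IPW errors by at most a slack $\delta_n$. Their adaptive correction clipping (ACC) is safe and efficient with a default slack of order $n^{-1/4}\log n$. That slack is much larger than the standard error, so the guarantee still allows losses that would overturn any inference.

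This paper asks how small the slack can be. The answer depends on how much bias two wrong models can hide from the data. Ruling out such bias turns out to require much less smoothness than removing it. There is a range of problems where root-$n$ estimation is impossible without good models, yet the analyst can use the models efficiently without having to trust them.

### 1.1 A preview of our results

Assume bounded outcomes, strong overlap and covariates in $[0,1]^d$. Let the true regression function and propensity score have Hölder smoothness $\alpha$ and $\beta$, where smoothness zero means no restriction. The fitted models need not be smooth or accurate. Call the design *regular* if the covariate density is bounded above and below. Put

$$
a=\frac{\min\{\alpha,\beta\}}d,\qquad b=\frac{\max\{\alpha,\beta\}}d,\qquad
\rho=\begin{cases}\dfrac{2(a+b)}{1+4a}&\text{for regular designs,}\\[2ex]\dfrac{3(a+b)}{2+4a}&\text{for arbitrary designs.}\end{cases}\tag{1}
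$$

Among estimators that are efficient whenever both models have error $o(n^{-1/4})$, the smallest slack that holds with probability tending to one is

$$
n^{-\operatorname{median}\{1/4,\ \rho,\ 1/2\}},
$$

up to logarithms (Theorems 3.3 and 4.1). It is attained by letting a test on the residuals, which we call an *audit*, choose the slack in ACC. The audit can also certify the Wald interval when $\rho>1/2$, and no test can do so when $\rho\le1/2$ (Theorem 5.1).

The condition $\rho>1/2$ means $b>1/4$ for regular designs and $a+3b>1$ for arbitrary designs. Uniform root-$n$ estimation, by contrast, requires $a+b\ge1/2$ (Robins et al., 2009). If one nuisance function is unrestricted and the other has smoothness $s$, the results read as follows.

| | Regular design | Arbitrary design |
|---|---|---|
| Slack $n^{-1/4}$ is necessary | $s\le d/8$ | $s\le d/6$ |
| Optimal slack in between, up to logarithms | $n^{-2s/d}$ | $n^{-3s/(2d)}$ |
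| Any slack $\gg n^{-1/2}$ is attainable, and the Wald interval can be certified | $s>d/4$ | $s>d/3$ |
| Root-$n$ estimation is impossible without accurate models | $s<d/2$ | $s<d/2$ |

### 1.2 Related work

**Fragility and safety.** Kang and Schafer (2007) and Yang et al. (2026) document failures of DR estimators. The safety criterion and the clipping rule are due to Testa et al. (2025), who give sufficient conditions on the slack. We know of no earlier lower bound on it.

**Minimax theory.** Robins and Ritov (1997) showed that fine-scale confounding defeats estimation without smoothness. Robins et al. (2009) identified the threshold $\alpha+\beta=d/2$, and our perturbations follow theirs. Liu et al. (2017) obtain efficiency above it without smoothness of the covariate density. Structure-agnostic theory takes bounds on the errors of the models or learners as given and finds the best resulting rate (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025; Gu et al., 2026). Here one estimator must be efficient when such bounds hold and safe when they fail.

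**Checking doubly robust inference.** The closest work is by Liu et al. (2020, 2024), who use U-statistics of projected residuals to *falsify* Wald coverage and rate double robustness. Their tests need no smoothness, but passing them gives no guarantee. We use statistics of the same kind and determine when passing does give one.

**Testing in weak norms.** Multiscale quadratic tests and second-moment lower bounds are classical (Spokoiny, 1996; Ingster and Suslina, 2003). The first exponent in (1) appears in testing densities under adversarial losses (Tang and Yang, 2023). For $(\alpha,\beta)=(0,1)$, both exponents appear in testing earth mover's distance (Do Ba et al., 2011). For arbitrary designs we borrow covariance regularization from kernel testing (Hagrass et al., 2024) and masking by heavy cells from closeness testing (Batu et al., 2013; Diakonikolas and Kane, 2016). The additional difficulty here is that the audit must accept nonsmooth errors of size nearly $n^{-1/4}$ while excluding a bias of size $n^{-1/2}$.

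### 1.3 Roadmap

Section 2 defines safety and efficiency. Section 3 constructs the audit and the estimator, and Section 4 gives the lower bounds. Section 5 treats inference, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Problem setup and review of safe estimation

### 2.1 Setup and notation

We observe $n$ independent copies of $(X,R,RY)$, with $R$ binary. The target is $\theta^\star=\mathbb E[Y]$. Write $\mu^\star(x)=\mathbb E[Y\mid X=x]$ and $\pi^\star(x)=\mathbb P[R=1\mid X=x]$. The models $\hat\mu,\hat\pi$ are fixed functions, which may change with $n$. Models trained on independent data are covered by conditioning.

For $s>0$, let $s'$ be the largest integer strictly below $s$. The ball $H^s(L)$ contains the functions whose partial derivatives up to order $s'$ are bounded by $L$, and whose derivatives of order $s'$ are $(s-s')$-Hölder with constant $L$. The class $H^0(L)$ contains all measurable functions.

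**Assumption 2.1.** Fix $\eta\in(0,1/5]$, $L\ge1$ and $\alpha,\beta\ge0$.

- **a. Missing at random and strong overlap.** $R$ and $Y$ are independent given $X$, and $\pi^\star\ge\eta$.
- **b. Bounded, nondegenerate data.** $X\in[0,1]^d$, $Y\in[0,1]$ and $\mathbb E[\operatorname{Var}(Y\mid X)]\ge\eta$.
- **c. Smoothness.** $\mu^\star\in H^\alpha(L)$ and $\pi^\star\in H^\beta(L)$.
- **d. Models.** $\hat\mu$ and $\hat\pi$ are measurable, with values in $[0,1]$ and $[\eta,1]$ respectively.

We treat two settings in parallel. In the *regular design* setting, $X$ has an unknown density between $\eta$ and $1/\eta$. In the *arbitrary design* setting, its law is unrestricted. A *configuration* is a law from the chosen setting together with two models, satisfying Assumption 2.1. All results of Sections 3–5 hold in both settings, with the corresponding $\rho$ from (1).

We write $\|\cdot\|$ for the $L_2$ norm under the law of $X$, and $|\cdot|$ for the Euclidean norm. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(d,\eta,L,\alpha,\beta)$.

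### 2.2 How safe can an efficient estimator be?

Define the residuals and the model errors by

$$
U=R\{Y-\hat\mu(X)\},\qquad V=1-\frac R{\hat\pi(X)},\qquad e=\mu^\star-\hat\mu,\qquad g=\frac1{\pi^\star}-\frac1{\hat\pi}.
$$

Note that $\|g\|\asymp\|\hat\pi-\pi^\star\|$. With $\mathbb P_n$ denoting the sample average, the three standard estimators are

$$
\hat\theta_{\rm OR}=\mathbb P_n[\hat\mu],\qquad\hat\theta_{\rm IPW}=\mathbb P_n[RY/\hat\pi],\qquad
\hat\theta_{\rm DR}=\hat\theta_{\rm OR}+\mathbb P_n[U/\hat\pi]=\hat\theta_{\rm IPW}+\mathbb P_n[V\hat\mu].\tag{2}
$$

Conditioning on $X$ gives

$$
\mathbb E[U\mid X]=\pi^\star e,\qquad\mathbb E[V\mid X]=\pi^\star g,\qquad
\mathrm{Bias}:=\mathbb E[\hat\theta_{\rm DR}]-\theta^\star=-\mathbb E[\pi^\star eg].\tag{3}
$$

An estimator is any function of the sample and the two models. Let

$$
M_n=\max\{|\hat\theta_{\rm OR}-\theta^\star|,\ |\hat\theta_{\rm IPW}-\theta^\star|\}.
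$$

**Definition 2.2 (Safety).** An estimator $\hat\theta$ is *safe with slack* $\delta_n\ge0$ if $\mathbb P[|\hat\theta-\theta^\star|>M_n+\delta_n]\to0$ uniformly over all configurations.

**Definition 2.3 (Efficiency).** An estimator is *efficient* if $\hat\theta=\hat\theta_{\rm DR}+o_{\mathbb P}(n^{-1/2})$ along every sequence of configurations with $\|e\|+\|g\|=o(n^{-1/4})$.

Along such sequences DR is asymptotically linear with the efficient influence function, so this is the usual notion of efficiency.

The ACC estimator $\hat\theta_{\rm ACC}(\delta)$ can be written as the projection of $\hat\theta_{\rm DR}$ onto

$$
\big[\min\{\hat\theta_{\rm OR},\hat\theta_{\rm IPW}\}-\delta,\ \max\{\hat\theta_{\rm OR},\hat\theta_{\rm IPW}\}+\delta\big].
$$

Its error is at most $M_n+\delta$ on every sample.

## 3 Safe estimation through audited clipping

A fixed slack gives DR the same freedom whether or not the models fit the data. We allow that freedom only after checking the residuals.

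Fix a tolerance $0<r_n\le n^{-1/4}$. A *check* is specified by a vector of features $\Phi(x)$, a number $k\ge1$ and a set $\mathcal I$ of observations. For $Z\in\{U,V\}$, put

$$
Q(Z)=\frac1{|\mathcal I|(|\mathcal I|-1)}\sum_{\substack{i,i'\in\mathcal I\\ i\ne i'}}Z_iZ_{i'}\,\Phi(X_i)^\top\Phi(X_{i'}),\qquad
t(k)^2=r_n^2+\frac{\sqrt k\,\log n}n.
$$

The check passes if $Q(U)$ and $Q(V)$ are both at most $t(k)^2$. Let $k_j=2^{dj}$ for $0\le j\le j_n$, where $j_n$ is the first index with $k_j\ge n^2$.

**Audit for regular designs.** Let $W_j$ be spanned by $\hat\mu$, $1/\hat\pi$ and the polynomials of degree below $2^j$ in each variable. For every $j\le j_n$, run a check on the whole sample, with $k=k_j$ and with $\Phi$ a Lebesgue-orthonormal basis of $W_j$.

**Audit for arbitrary designs.** Let $\Phi_j$ have one coordinate for each dyadic cube of side $2^{-j}$ and each monomial of degree at most $d$. The coordinate vanishes outside the cube. Inside, it equals the monomial after the cube is rescaled to $[0,1]^d$. Set

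$$
\Phi^\circ=(\hat\mu,\ 1/\hat\pi,\ \Phi_0,\dots,\Phi_{j_n}),
$$

and let $\hat\Sigma$ be the average of $\Phi^\circ\Phi^{\circ\top}$ over the first $\lfloor n/2\rfloor$ observations. Run a single check on the remaining observations, with

$$
\Phi=(\hat\Sigma+\lambda I)^{-1/2}\Phi^\circ,\qquad\lambda=\frac{(\log n)^5}n,\qquad k=\max\Big\{1,\frac n{(\log n)^4}\Big\}.
$$

In either setting, let $\mathcal A_n$ be the event that all checks pass. Neither audit uses $\alpha$, $\beta$, $L$ or $\eta$.

**Theorem 3.1 (Guarantees of the audit).** *Under Assumption 2.1, the following hold.*

- **a.** *Along any sequence of configurations with $\|e\|+\|g\|=o(r_n)$, we have $\mathbb P[\mathcal A_n]\to1$.*
- **b.** *For some $C$, we have $\mathbb P[\mathcal A_n]\to0$ uniformly over configurations with $|\mathrm{Bias}|>CB_n$, where*

$$
B_n=r_n^2+\frac1{\sqrt n\log n}+n^{-\rho}(\log n)^3.
$$

**Remark 3.2 (Why one smooth nuisance is enough).** The audit does not verify that both models are accurate. When $\alpha=0$, an outcome model with error of order one can pass. Such an error must oscillate on a fine scale, where a smooth propensity score has little variation with which to correlate. Informally, under a regular design, an error on $k$ cells escapes detection up to size $k^{1/4}n^{-1/2}$. The smoother nuisance varies by $k^{-b}$ at that scale, and the product decreases in $k$ exactly when $b>1/4$.

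Now take $r_n=n^{-1/4}$ and define the *audited* estimator

$$
\hat\theta_{\rm AUD}=\hat\theta_{\rm ACC}\big(n^{-1/4}\,\mathbf 1\{\mathcal A_n\}\big).
$$

**Theorem 3.3 (Safety and efficiency).** *Under Assumption 2.1, the following hold.*

- **a.** *The estimator $\hat\theta_{\rm AUD}$ is efficient. It is also doubly robust, in that $\mathbb E|\hat\theta_{\rm AUD}-\theta^\star|\lesssim n^{-1/2}+\min\{\|e\|,\|g\|\}$.*
- **b.** *On every sample, $|\hat\theta_{\rm AUD}-\theta^\star|\le M_n+n^{-1/4}$.*
- **c.** *If $\rho\le1/2$, it is safe with slack $n^{-\rho}(\log n)^4$.*
- **d.** *If $\rho>1/2$, it is safe with every slack such that $\sqrt n\,\delta_n\to\infty$.*

**Remark 3.4 (Other baselines).** One may instead report DR when the audit passes and any chosen baseline otherwise, such as OR alone. The same proof shows that this estimator is efficient. With probability tending to one, its error is at most the larger of the baseline error and the slack in part c or d.

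## 4 The price of safety

The next result applies to all estimators, including those that know $\alpha$, $\beta$ and $L$.

**Theorem 4.1 (Necessary slack).** *Under Assumption 2.1, suppose that an estimator is efficient and safe with slack $\delta_n$.*

- **a.** *If $\rho\le1/4$, then $\liminf n^{1/4}\delta_n>0$.*
- **b.** *If $1/4<\rho<1/2$, then $n^\rho\delta_n\to\infty$.*
- **c.** *For every $\rho$, we have $\sqrt n\,\delta_n\to\infty$.*

**Remark 4.2.** Theorems 3.3 and 4.1 match in order when $\rho\le1/4$ and exactly when $\rho>1/2$. In between, they differ by at most $(\log n)^4$. The case $\alpha=\beta=0$ shows that the default slack of Testa et al. (2025) is optimal without smoothness, apart from its logarithm. In parts a and b, an efficient estimator violates any smaller slack with probability tending to *one* along a subsequence of configurations.

DR is also efficient when one slow model is offset by a fast one, and its bias is always of second order. Safety limits both properties. In particular, the requirement in Definition 2.3 that both models be accurate cannot be dropped from Theorem 3.3d.

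**Proposition 4.3 (Safety and the product rate).** *Under Assumption 2.1, let $\hat\theta$ be safe with slack $\delta_n$.*

- **a.** *Let $\alpha=\beta=0$ and $0<D_n\to0$. There are a fixed law and models with $\|e\|+\|g\|=O(D_n)$ for which $\hat\theta-\theta^\star\ge D_n-\delta_n-O_{\mathbb P}(n^{-1/2})$. The error of DR is then $O_{\mathbb P}(D_n^2+n^{-1/2})$.*
- **b.** *Let $\alpha+\beta<d/2$. Suppose that $\hat\theta=\hat\theta_{\rm DR}+o_{\mathbb P}(n^{-1/2})$ along every sequence with $\|e\|+\|g\|\to0$ and $\|e\|\|g\|=o(n^{-1/2})$. Then, for some $\tau>0$, we have $\delta_n>n^{-1/2+\tau}$ for all large $n$.*

## 5 Inference under complete misspecification

Fix $\zeta\in(0,1)$. Let $\mathrm{CI}_n=\hat\theta_{\rm DR}\pm z_{1-\zeta/2}\,\hat\sigma/\sqrt n$ be the Wald interval, where $\hat\sigma^2$ is the sample variance of $\hat\mu+U/\hat\pi$.

**Theorem 5.1 (Certifying the Wald interval).** *Under Assumption 2.1, the following hold.*

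- **a.** *Let $\rho>1/2$, and run the audit with any $r_n=o(n^{-1/4})$. It passes with probability tending to one whenever $\|e\|+\|g\|=o(r_n)$, and*

$$
\limsup_{n\to\infty}\ \sup_{\text{configurations}}\ \mathbb P[\mathcal A_n\text{ and }\theta^\star\notin\mathrm{CI}_n]\le\zeta.
$$

- **b.** *Let $\rho\le1/2$. Take any test that passes with probability tending to one, uniformly over configurations in which both models are exactly correct. Along some sequence of configurations, it passes with probability tending to one while the coverage of $\mathrm{CI}_n$ tends to zero.*

**Remark 5.2.** When $\rho>1/2$, report $\mathrm{CI}_n$ if the audit passes and $[0,1]$ otherwise. This interval has asymptotic coverage at least $1-\zeta$, uniformly over all models. When both errors are $o(r_n)$, it equals the efficient Wald interval with probability tending to one.

## 6 Conclusions

Without smoothness, an efficient estimator must risk losing order $n^{-1/4}$ to both OR and IPW. Smoothness of just one true nuisance function reduces this loss to the order of sampling error, well before it permits root-$n$ estimation on its own. The same smoothness lets the data certify an analysis based on two black-box models.

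Three questions remain. We have not determined the exact logarithmic factors for $1/4<\rho\le1/2$. For smooth nuisances and unequal model accuracies, we give a lower bound but not the optimal slack. Finally, our thresholds are chosen for asymptotic analysis, and their finite-sample calibration has not been studied.

# Supplementary Material

## A Technical lemmas

Throughout, $n$ is large. Since $\pi^\star\ge\eta$, we have $1/\pi^\star\in H^\beta(C)$. Let $u_b\in\{e,g\}$ be the error for the smoother true nuisance function, and let $u_a$ be the other error. Break ties arbitrarily, keeping the two labels distinct. By (3), $|\mathrm{Bias}|=|\mathbb E[\pi^\star u_au_b]|$.

**Lemma A.1 (A single check).** *Let $\Phi$ be fixed and $|\mathcal I|\ge n/2$. Suppose that $\Gamma=\mathbb E[\Phi\Phi^\top]$ satisfies $\Gamma\preceq CI$ and $\operatorname{tr}\Gamma\le Ck$. Let $(Z,u)$ be $(U,e)$ or $(V,g)$, and put $q=|\mathbb E[Z\Phi]|^2$ and $t=t(k)$. Then $q\lesssim\|u\|^2$. Moreover,*

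$$
\mathbb P[Q(Z)>t^2]\ \text{ when }q\le t^2/2,\qquad\text{and}\qquad\mathbb P[Q(Z)\le t^2]\ \text{ when }q>2t^2,
$$

*are both at most $C\{k^{-1/2}(\log n)^{-1}+(\log n)^{-2}\}$.*

*Proof.* Let $m=\mathbb E[Z\Phi]$. By (3), $|m|^2=\mathbb E[\pi^\star u\,m^\top\Phi]\lesssim\|u\|\,|m|$, which gives the first claim.

The U-statistic $Q(Z)$ has mean $q$. Since $|Z|\le1/\eta$, Hoeffding's variance formula gives

$$
\operatorname{Var}Q(Z)\lesssim\frac{m^\top\Gamma m}n+\frac{\operatorname{tr}\Gamma^2}{n^2}\lesssim\frac qn+\frac k{n^2}.
$$

In both cases, the event requires $|Q(Z)-q|\ge\max\{q,t^2\}/2$. Chebyshev's inequality bounds its probability by $C\{1/(nt^2)+k/(n^2t^4)\}$. Finally, $nt^2\ge\sqrt k\log n$. ∎

Call a check *plausible* if $q\le2t(k)^2$ for both residuals. This is a property of the configuration and the features.

**Lemma A.2 (Bias under a regular design).** *If the design is regular and all checks of its audit are plausible, then $|\mathrm{Bias}|\lesssim B_n$.*

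*Proof.* If $b=0$, then $\rho=0$ and the claim is trivial. Assume $b>0$ and write $t_j=t(k_j)$. The Lebesgue $L_2$ norm is equivalent to $\|\cdot\|$, so plausibility gives

$$
|\mathbb E[\pi^\star uh]|\lesssim t_j\|h\|\qquad\text{for }u\in\{e,g\},\ h\in W_j.\tag{4}
$$

Let $\Pi_j$ be the projection onto $W_j$ for the norm $\|\cdot\|$. By Jackson's theorem, a function in $H^\gamma(C)$, $\gamma>0$, is within $O(2^{-j\gamma})$ in supremum norm of a polynomial of degree below $2^j$ in each variable. Since $W_j$ also contains $\hat\mu$ and $1/\hat\pi$,

$$
\|u_s-\Pi_ju_s\|\lesssim k_j^{-s}\qquad\text{for }s\in\{a,b\}.
$$

For $s=0$ this follows from boundedness. Apply (4) with $h=\Pi_ju_s$, and use Cauchy–Schwarz on the remainder. This gives $\eta\|u_s\|^2\le\mathbb E[\pi^\star u_s^2]\lesssim(t_j+k_j^{-s})\|u_s\|$. Hence

$$
\|u_s\|\lesssim t_j+k_j^{-s}\qquad\text{for every }j\le j_n.\tag{5}
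$$

Let $J_1\le J_2\le j_n$ be the first indices with $k_{J_1}\ge n^{2/(1+4b)}$ and $k_{J_2}\ge n^{2/(1+4a)}$. Then

$$
n^{-1/2}k_{J_1}^{1/4}\asymp k_{J_1}^{-b},\qquad n^{-1/2}k_{J_2}^{1/4}\asymp k_{J_2}^{-a}.\tag{6}
$$

Decompose

$$
u_b=\Pi_{J_1}u_b+\sum_{J_1<j\le J_2}(\Pi_j-\Pi_{j-1})u_b+(u_b-\Pi_{J_2}u_b).
$$

The spaces are nested, so the $j$th summand lies in $W_j$ and has norm $O(k_j^{-b})$. Apply (4) with $u=u_a$ to all terms but the last, and Cauchy–Schwarz to the last. Using (5),

$$
|\mathrm{Bias}|\lesssim t_{J_1}(t_{J_1}+k_{J_1}^{-b})+\sum_{J_1<j\le J_2}t_jk_j^{-b}+k_{J_2}^{-b}(t_{J_2}+k_{J_2}^{-a}).
$$

We have $t_j\le r_n+(\log n/n)^{1/2}k_j^{1/4}$ and $r_n\sum_{j\ge J_1}k_j^{-b}\lesssim r_n^2+k_{J_1}^{-2b}$. Together with (6), these give

$$
|\mathrm{Bias}|\lesssim r_n^2+\frac{\log n}{\sqrt n}\sum_{j=J_1}^{J_2}k_j^{1/4-b}.
$$

If $b\le1/4$, the largest of the $O(\log n)$ summands is the last, and $n^{-1/2}k_{J_2}^{1/4-b}\asymp n^{-\rho}$. If $b>1/4$, the summands decrease geometrically. The second term is then $O(n^{-4b/(1+4b)}\log n)=o(1/(\sqrt n\log n))$. ∎

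**Lemma A.3 (Bias under an arbitrary design).** *Let $\Sigma=\mathbb E[\Phi^\circ\Phi^{\circ\top}]$. With probability tending to one uniformly over configurations,*

$$
\tfrac12(\Sigma+\lambda I)\preceq\hat\Sigma+\lambda I\preceq\tfrac32(\Sigma+\lambda I).\tag{7}
$$

*Conditionally on a first half-sample satisfying (7), Lemma A.1 applies. If the check is also plausible, then $|\mathrm{Bias}|\lesssim B_n$.*

*Proof.* The vector $\Phi^\circ$ has dimension $O(n^2)$, and $|\Phi^\circ|^2\lesssim\log n$. Put $y=(\Sigma+\lambda I)^{-1/2}\Phi^\circ$. Then $\mathbb E[yy^\top]\preceq I$ and $|y|^2\le K:=Cn/(\log n)^4$.

We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $p\times p$ matrices $G_i$ with $\|G_i\|_{\rm op}\le K$ and $\|\sum_i\mathbb EG_i^2\|_{\rm op}\le v$, it states that

$$
\mathbb P\Big[\big\|\textstyle\sum_iG_i\big\|_{\rm op}\ge x\Big]\le2p\exp\{-x^2/(2v+2Kx/3)\}.
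$$

Take $G_i=y_iy_i^\top-\mathbb E[yy^\top]$, $v=nK$ and $x=\lfloor n/2\rfloor/2$. Then (7) fails with probability at most $Cn^2\exp\{-c(\log n)^4\}$. Under (7), $\Gamma\preceq2I$ and $\operatorname{tr}\Gamma\le\operatorname{tr}\Sigma/\lambda\lesssim n/(\log n)^4$. Thus Lemma A.1 applies, with $t^2=r_n^2+1/(\sqrt n\log n)$.

Suppose now that the check is plausible. For $h=w^\top\Phi^\circ$ and $u\in\{e,g\}$, Cauchy–Schwarz and (7) give

$$
|\mathbb E[\pi^\star uh]|\le\sqrt2\,t\,\{w^\top(\hat\Sigma+\lambda I)w\}^{1/2}\lesssim t\big(\|h\|+\sqrt\lambda\,|w|\big).\tag{8}
$$

Hölder balls are nested up to a change of radius, so we may replace $a,b$ by their minima with $1/2$. If this changes anything, the new $\rho$ is $3/4$, and $n^{-3/4}(\log n)^3$ is absorbed by the second term of $B_n$. We therefore assume $b\le1/2$.

Choose $J\le j_n$ with $k_J\asymp n^{3/(2+4a)}$. For $s\in\{a,b\}$, there is a function $h_s=w_s^\top\Phi^\circ$ with

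$$
\|u_s-h_s\|_\infty\lesssim k_J^{-s},\qquad|w_s|\lesssim\sqrt{\log n}\;k_J^{1/2-s}.\tag{9}
$$

For $s=0$, take $h_s=0$. For $s>0$, let $T_j$ be the piecewise Taylor approximation of $\mu^\star$ or $1/\pi^\star$, as appropriate, on the cubes of side $2^{-j}$. Put $T_{-1}=0$. On each of the $k_j$ cubes, $T_j-T_{j-1}$ is a polynomial bounded by $Ck_j^{-s}$. Its coefficient vector in $\Phi_j$ therefore has squared norm $O(k_j^{1-2s})$. Summing over $j\le J$ and subtracting the model, which is a coordinate of $\Phi^\circ$, proves (9).

Put $\ell=(\log n)^3$. Since $t\lesssim n^{-1/4}$ and $n^{-3/4}k_J^{1/2}\asymp k_J^{-a}$, we have $t\sqrt\lambda\,|w_s|\lesssim\ell k_J^{-a-s}$. Hence (8) and (9) give, for $u\in\{e,g\}$,

$$
|\mathbb E[\pi^\star uu_s]|\lesssim t\|u_s\|+tk_J^{-s}+\ell k_J^{-a-s}+\|u\|k_J^{-s}.\tag{10}
$$

First take $u=u_s$. The left side is at least $\eta\|u_s\|^2$, and $s\ge a$, so

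$$
\|u_s\|^2\lesssim t^2+\ell k_J^{-a-s}.
$$

Next take $u=u_a$ and $s=b$ in (10). We have $\|u_a\|\lesssim t+\sqrt\ell\,k_J^{-a}$, as well as $t\|u_b\|\le t^2+\|u_b\|^2$ and $tk_J^{-b}\le t^2+k_J^{-a-b}$. Therefore

$$
|\mathrm{Bias}|\lesssim t^2+\ell k_J^{-a-b}\asymp t^2+\ell n^{-\rho}.\qquad∎
$$

The lower bounds use one family of laws. Call a law *flat* if $X,R,Y$ are independent and $R,Y$ are Bernoulli$(1/2)$. Fix a nonzero $C^\infty$ function $\psi$ with compact support in $(0,1)^d$, such that $|\psi|\le1$ and $\int\psi=0$. Divide the cube into $k=m^d$ equal cells, and let $\psi_l$ be $\psi$ rescaled to cell $l$.

For $\sigma\in\{-1,0,1\}^k$, put $\Psi=\sum_l\sigma_l\psi_l$. Let $Y$ be binary and independent of $R$ given $X$, with

$$
\pi^\star=\frac{1-\varepsilon_\pi\Psi}2,\qquad\mu^\star=\frac12+\frac{\varepsilon_\mu\Psi}{2(1-\varepsilon_\pi\Psi)},\tag{11}
$$

where $0\le\varepsilon_\mu\le c_0k^{-\alpha/d}$ and $0\le\varepsilon_\pi\le c_0k^{-\beta/d}$. Unless stated otherwise, both amplitudes take their largest values.

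**Lemma A.4 (Perturbed laws).** *For small enough $c_0\le1/4$, the laws (11) satisfy Assumption 2.1a–c. Suppose that $X$ is uniform within each cell. Then the following hold.*

- **a.** *$\mathbb E[R]=1/2$ and $\mathbb E[RY]=1/4$.*
- **b.** *$\theta^\star-1/2\asymp\varepsilon_\mu\varepsilon_\pi\,\mathbb P[X\text{ lies in a cell with }\sigma_l\ne0]$.*
- **c.** *Given $X$, the likelihood ratio to a flat law is $1+\Psi(X)S$, where $S=\varepsilon_\pi(1-2R)+\varepsilon_\mu R(2Y-1)$ and $|S|\le k^{-a}/2$.*
- **d.** *Let $X$ be uniform on the cube, and mix the $n$-sample laws over independent uniform signs $\sigma_l$. The likelihood ratio of this mixture to the flat law has second moment at most $\exp(n^2/k^{1+4a})$.*

*Proof.* On a perturbed cell, $\mu^\star-1/2$ is $\varepsilon_\mu$ times a rescaled copy of $\pm\psi/\{2(1\mp\varepsilon_\pi\psi)\}$. These functions have compact support, and their derivatives are bounded uniformly in $\varepsilon_\pi\le1/4$. For $\alpha>0$, the Hölder norm of $\mu^\star-1/2$ is therefore $O(\varepsilon_\mu m^\alpha)=O(c_0)$. The same argument applies to $\pi^\star$. Also, $\pi^\star\ge3/8$ and $\mu^\star\in[1/3,2/3]$, so Assumption 2.1a–c holds.

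Parts a and c follow from $\int\psi=0$ and $\pi^\star\mu^\star=\{1+(\varepsilon_\mu-\varepsilon_\pi)\Psi\}/4$. Part b follows from

$$
\frac{\Psi}{1-\varepsilon_\pi\Psi}=\Psi+\frac{\varepsilon_\pi\Psi^2}{1-\varepsilon_\pi\Psi}.
$$

For part d, $S$ has conditional mean zero under the flat law, and $v=\mathbb E[\psi_l^2S^2]\le k^{-1-2a}$. With $\sigma'$ an independent copy of $\sigma$, the second moment is

$$
\mathbb E_{\sigma,\sigma'}\Big(1+v\sum_l\sigma_l\sigma_l'\Big)^n\le\cosh(nv)^k\le\exp(kn^2v^2/2).\qquad∎
$$

When a sign is averaged out, the $N$ observations in its cell have conditional likelihood ratio

$$
F=\frac12\sum_\pm\prod_{i=1}^N\{1\pm\psi_l(X_i)S_i\}=\sum_{\substack{I\subseteq\{1,\dots,N\}\\|I|\text{ even}}}\ \prod_{i\in I}\psi_l(X_i)S_i.\tag{12}
$$

Thus $F=1$ for $N\le1$. In general, $F\ge2^{-N}$ and $|F-1|\le2^Nk^{-2a}$.

**Lemma A.5 (Undetectable bias).** *Let $\rho\le1/2$. Let $E_n$ be events whose probability tends to one uniformly over the flat laws of the chosen setting. Then there are laws $P_n$ in that setting, satisfying Assumption 2.1a–c, with $\mathbb E[R]=1/2$ and $\mathbb E[RY]=1/4$, under which the probability of $E_n$ tends to one. Their shifts $\Delta_n=\theta^\star(P_n)-1/2$ satisfy $n^\rho\Delta_n\to\infty$ if $b>0$, and $\liminf\Delta_n>0$ if $b=0$.*

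*Proof.* We use the Cauchy–Schwarz bound

$$
P_1(E^c)\le\big\{\mathbb E_0[(dP_1/dP_0)^2]\,P_0(E^c)\big\}^{1/2}.\tag{13}
$$

*Regular designs.* Take $X$ uniform and $k\asymp\kappa_nn^{2/(1+4a)}$. If $\kappa_n\to0$ slowly enough, Lemma A.4d and (13) show that the mixture gives $E_n$ probability tending to one. Some choice of signs does so too. By Lemma A.4b,

$$
\Delta_n\gtrsim k^{-a-b}\asymp\kappa_n^{-a-b}n^{-\rho},\tag{14}
$$

which proves the claim.

*Arbitrary designs.* Here $\rho\le1/2$ means $a+3b\le1$. If $a=1/4$, then $b=1/4$ and the preceding construction applies. Otherwise $a<1/4$. Take $k\asymp\kappa_nn^{3/(2+4a)}$, with $\kappa_n\to0$ slowly enough that $p=n/k\le1/2$.

Declare each cell *heavy* independently with probability $p$. Give each light cell mass $1/k$ and each heavy cell mass $1/k+1/n$, spread uniformly. Let $\Lambda\ge1$ be the total mass, and normalize to obtain the law of $X$. Under the null, use the flat law with this design. Under the alternative, use (11), with $\sigma_l=0$ on heavy cells and independent uniform signs on light cells.

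Draw a Poisson$(2n\Lambda)$ number of observations. With probability tending to one uniformly, there are at least $n$, and we evaluate $E_n$ on the first $n$. Count a smaller sample as a failure of $E_n$.

The order of the observations carries no information, and the cells are independent under both mixtures. Let $f_0$ and $f_1$ be the Poisson mass functions with means $2p$ and $2+2p$. A cell count has mass function $(1-p)f_0+pf_1$ under both mixtures. Relative to flat observations, the two densities in a cell differ by $(1-p)f_0(N)(F-1)$.

Now $f_0(N)\le(2p)^N/N!$ and $f_1(N)\ge\exp(-3)\,2^N/N!$. The $\chi^2$ divergence in one cell is therefore at most

$$
\sum_{N\ge2}\frac{f_0(N)^2\,4^Nk^{-4a}}{pf_1(N)}\lesssim\frac{k^{-4a}}p\sum_{N\ge2}\frac{(8p^2)^N}{N!}\lesssim p^3k^{-4a}.
$$

The full likelihood ratio has second moment at most $\exp(Cn^3/k^{2+4a})$. If $\kappa_n\to0$ slowly enough, (13) shows that the probability of $E_n$, averaged over the alternative, tends to one.

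With prior probability tending to one, at most $3n/2$ cells are heavy. In that case $\Lambda\le5/2$, and the light cells carry probability at least $1/10$. We can thus select laws with this property under which the probability of $E_n$ tends to one. Lemma A.4b again gives (14). ∎

## B Proof of main results

### B.1 Proof of Theorem 3.1

For a regular design, each check has $\Gamma\preceq I/\eta$ and $\operatorname{tr}\Gamma\le(k_j+2)/\eta$, so Lemma A.1 applies. For an arbitrary design, it applies conditionally on a first half-sample satisfying (7). In both settings, the probability bounds of Lemma A.1 sum to $O(1/\log n)$ over all checks.

If $\|e\|+\|g\|=o(r_n)$, then $q=o(r_n^2)$ uniformly over checks. All checks therefore pass with probability tending to one.

If $|\mathrm{Bias}|>CB_n$ with $C$ large enough, Lemma A.2 or A.3 shows that some check is not plausible. By Lemma A.1, that check passes with probability $O(1/\log n)$. ∎

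### B.2 Proof of Theorem 3.3

Suppose that $\|e\|+\|g\|=o(n^{-1/4})$. By Theorem 3.1a, the audit passes with probability tending to one. By (2) and (3), $\hat\theta_{\rm DR}-\hat\theta_{\rm OR}=o_{\mathbb P}(n^{-1/4})$. Hence $\hat\theta_{\rm AUD}=\hat\theta_{\rm DR}$ with probability tending to one, which proves efficiency.

In any configuration, the clipping interval contains OR and IPW, so

$$
|\hat\theta_{\rm AUD}-\hat\theta_{\rm DR}|\le\min\big\{|\mathbb P_n[U/\hat\pi]|,\ |\mathbb P_n[V\hat\mu]|\big\}.
$$

By (3) and boundedness, both the expectation of this minimum and $\mathbb E|\hat\theta_{\rm DR}-\theta^\star|$ are $O(n^{-1/2}+\min\{\|e\|,\|g\|\})$. This proves part a. Part b holds because the slack never exceeds $n^{-1/4}$.

If the audit fails, $\hat\theta_{\rm AUD}$ lies between OR and IPW, and its error is at most $M_n$. If it passes, $\hat\theta_{\rm AUD}$ lies in the convex hull of OR, IPW and DR. Therefore

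$$
\mathbb P\big[|\hat\theta_{\rm AUD}-\theta^\star|>\max\{M_n,\delta_n\}\big]\le\mathbb P\big[\mathcal A_n\text{ and }|\hat\theta_{\rm DR}-\theta^\star|>\delta_n\big].
$$

The slacks in parts c and d satisfy $\delta_n/(B_n+n^{-1/2})\to\infty$. If $|\mathrm{Bias}|>CB_n$, the right side vanishes uniformly by Theorem 3.1b. Otherwise it vanishes uniformly by Chebyshev's inequality, since $\operatorname{Var}\hat\theta_{\rm DR}\lesssim1/n$. ∎

### B.3 Proof of Theorem 4.1

Suppose that part a or b fails, and pass to a subsequence. In case a, we have $\delta_n=o(n^{-1/4})$, and we set $D_n=3\delta_n+n^{-1/3}$. In case b, we have $\delta_n\le Kn^{-\rho}$ for some $K>0$, and we set $D_n=3Kn^{-\rho}$. In both cases,

$$
D_n\ge3\delta_n,\qquad\sqrt n\,D_n\to\infty,\qquad D_n=o(n^{-1/4}),\qquad D_n=O(n^{-\rho}).
$$

Use the constant models

$$
\hat\mu=\tfrac12+D_n,\qquad1/\hat\pi=2+4D_n.\tag{15}
$$

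Then $\hat\theta_{\rm OR}=1/2+D_n$. The IPW estimator has mean $1/2+D_n$ whenever $\mathbb E[RY]=1/4$. Under every flat law, both model errors are $O(D_n)$. Efficiency therefore implies that

$$
E_n=\Big\{|\hat\theta-\tfrac12|\le\tfrac14D_n,\quad|\hat\theta_{\rm IPW}-\tfrac12-D_n|\le\tfrac14D_n\Big\}\tag{16}
$$

has probability tending to one uniformly over flat laws.

Lemma A.5 gives laws under which the probability of $E_n$ still tends to one, and $\theta^\star\ge1/2+2D_n$ for large $n$. On $E_n$, all three estimates lie below $\theta^\star$, so

$$
|\hat\theta-\theta^\star|-M_n=\min\{\hat\theta_{\rm OR},\hat\theta_{\rm IPW}\}-\hat\theta\ge D_n/2>\delta_n.\tag{17}
$$

This contradicts safety.

For part c, take the flat law with uniform $X$ and exactly correct models. The OR error is zero. By efficiency, $\sqrt n(\hat\theta_{\rm IPW}-1/2,\ \hat\theta-1/2)$ converges to a centered Gaussian pair $(G_1,G_2)$ with the covariance of $(2RY,\ 2RY-R)$. This covariance is nonsingular, so $\mathbb P[|G_2|>|G_1|+K]>0$ for every $K$. Safety thus fails along any subsequence on which $\sqrt n\,\delta_n$ is bounded. ∎

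### B.4 Proof of Proposition 4.3

**Part a.** Use the models (15) and the laws (11), with uniform $X$, independent uniform signs and $k\asymp n^3$. For all signs, $\theta^\star\ge1/2+c$, while OR and IPW equal $1/2+D_n+O_{\mathbb P}(n^{-1/2})$. Safety therefore forces

$$
\hat\theta\ge\min\{\hat\theta_{\rm OR},\hat\theta_{\rm IPW}\}-\delta_n
$$

with probability tending to one under the mixture. By Lemma A.4d, the total variation distance between the mixture and the flat law tends to zero. The same inequality thus holds with probability tending to one under the flat law, where $\theta^\star=1/2$. The bound for DR follows from (3).

**Part b.** Increase $\alpha$ and $\beta$ slightly, so that $0<a\le b$ and $a+b<1/2$. This only reduces the amplitudes in (11), so the laws remain in the original class. Choose

$$
\frac2{1+2a+2b}<\gamma<\frac1{2(a+b)},\qquad0<\tau<\min\Big\{\gamma a,\ \frac14,\ \frac12-\gamma(a+b)\Big\}.
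$$

Then $\gamma>1$. Take uniform $X$, $k\asymp n^\gamma$, $D_n=3n^{-1/2+\tau}$ and the models (15).

Let $P_\sigma$ be the law (11). Let $P_\sigma'$ be the same law with the amplitude of the smoother nuisance set to zero. Under $P_\sigma'$, we have $\theta^\star=1/2$, and the two model errors are $O(k^{-a}+D_n)$ and $O(D_n)$. Both vanish, and their product is $o(n^{-1/2})$. Hence the event (16) has probability tending to one under $P_\sigma'$, uniformly in $\sigma$.

We compare the two mixtures over independent uniform signs, conditionally on the covariates. The cells are then independent, with likelihood ratios $F$ and $F'$ of the form (12). These agree when $N\le1$. Since $|S-S'|\le k^{-b}$, telescoping each product gives

$$
|F-F'|\le N2^Nk^{-a-b}\le4^Nk^{-a-b}.
$$

As $F'\ge2^{-N}$, the $\chi^2$ divergence in a cell is at most $32^Nk^{-2a-2b}\mathbf 1\{N\ge2\}$. For $N\sim\operatorname{Binomial}(n,1/k)$ and $k\ge n$,

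$$
\mathbb E\big[32^N\mathbf 1\{N\ge2\}\big]\le\mathbb E\big[N(N-1)32^N\big]\le32^2\frac{n^2}{k^2}\Big(1+\frac{31}k\Big)^n\lesssim\frac{n^2}{k^2}.
$$

Kullback–Leibler divergence is bounded by $\chi^2$ divergence and adds over cells. Between the two mixtures it is therefore $O(n^2k^{-1-2a-2b})\to0$.

Consequently, (16) has probability tending to one under some sequence $P_\sigma$. Under these laws, $\theta^\star-1/2\gtrsim k^{-a-b}\gg D_n$. If $\delta_n\le n^{-1/2+\tau}$ along a subsequence, then (17) holds along it, contradicting safety. ∎

### B.5 Proof of Theorem 5.1

**Part a.** The first claim is Theorem 3.1a. Since $\rho>1/2$ and $r_n=o(n^{-1/4})$, we have $B_n=o(n^{-1/2})$. Over configurations with $|\mathrm{Bias}|>CB_n$, the probability of $\mathcal A_n$ vanishes uniformly.

For the remaining configurations, the bias is uniformly $o(n^{-1/2})$. The summands $\hat\mu+U/\hat\pi$ are uniformly bounded, and their variance is at least

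$$
\mathbb E\big[\pi^\star\operatorname{Var}(Y\mid X)/\hat\pi^2\big]\ge\eta^2.
$$

The Berry–Esseen theorem and uniform consistency of $\hat\sigma^2$ then show that the coverage of $\mathrm{CI}_n$ tends to $1-\zeta$ uniformly over these configurations.

**Part b.** Take $\hat\mu=\hat\pi=1/2$. Both models are correct under every flat law. Apply Lemma A.5 to the event that the test passes. Under the resulting laws, it passes with probability tending to one, and $\sqrt n(\theta^\star-1/2)\to\infty$ because $\rho\le1/2$. However,

$$
\mathbb E[\hat\theta_{\rm DR}]=\tfrac12+2\,\mathbb E[RY]-\mathbb E[R]=\tfrac12.
$$

The standard deviation of $\hat\theta_{\rm DR}$ and the length of $\mathrm{CI}_n$ are both $O(n^{-1/2})$. Hence the coverage of $\mathrm{CI}_n$ tends to zero. ∎
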